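# Catastrophic Overfitting as a Change of Sign: Single-Step Adversarial Training with Sinusoidal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-step Adversarial Training (AT) can end in Catastrophic Overfitting (CO), where the classifier resists its training attack but is not robust. Such classifiers are known to exist very generally, so their existence cannot tell us when training finds them. We ask: (1) Which single-step attacks lead training to CO? (2) Can single-step training be provably robust? We answer both questions for sinusoidal features with fixed frequencies.

For (1), we take any binary dataset and any network with bounded output, and add a pooled sinusoidal branch that reads label-independent patches. Training this branch is gradient descent on an input-gradient penalty in which frequency $\omega$ has the *signed* rate $\mathbb E[\sin\omega X]/\omega$, where $X$ is the length of the attack step. When no rate is zero, we prove a dichotomy in the limit of small learning rate and many patches. If all rates are positive, SGD erases the branch from every initialization. If one is negative, long training with small weight decay produces CO from almost every initialization. Exponential step lengths are always in the first case, even when CO solutions have lower loss.

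For (2), we consider two-layer sinusoidal networks on $\mathbb R^d$ in which each input interacts with fewer than $q$ others. We give a modified single-step method with exponential steps and a smoothed output. On every data distribution, its true robust risk at radius $\epsilon$ after $M$ steps is at most that of the best network of a given norm at radius $3q\epsilon\log(2dM)$, plus $O(M^{-1/2})$.

## 1 Introduction

Adversarial Training (AT) (Madry et al., 2018) defends a network by training it on perturbed inputs. Its cheapest form uses one step of the Fast Gradient Sign Method (FGSM) (Goodfellow et al., 2015). This form is prone to Catastrophic Overfitting (CO) (Wong et al., 2020), in which accuracy under the training attack approaches 100% while robust accuracy falls to 0%.

The paper *A Mechanistic View of Catastrophic Overfitting*, cited below as MV, explains CO through the loss landscape. For the classifier $\sin(\theta x)$ on two points, the global minimizer of the FGSM loss jumps to a non-robust solution at a critical budget $\epsilon_c$. MV also constructs CO solutions for every well-separated dataset, even under multi-step attacks with random initialization. It leaves the training dynamics open. Since rich models contain CO solutions for all these attacks, we need the dynamics to tell attacks apart:

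> **Q1:** *Which single-step attacks drive training into CO, and which drive it out?*

MV also calls for future-proof solutions. Its one positive result bounds the frequency of the sinusoid, and this excludes one family of CO solutions. A guarantee of robustness requires more:

> **Q2:** *Can a single-step method provably learn a robust classifier, with no bound on the frequencies of the model?*

Our answers concern sinusoidal features with fixed frequencies and trained output weights. They start from one observation. The part of $\sin\omega(x\pm X)$ that depends on the sign $\pm$ equals the derivative of the feature multiplied by $\pm\sin(\omega X)/\omega$. A signed step of length $X$ therefore acts exactly as a penalty on the input gradient, with a separate rate at each frequency. Where the rate is negative, training ascends the penalty.

For **Q1**, we show in a pooled model that the signs of these rates decide the outcome of training from almost every initialization (Thm 3.2). This gives the exact critical budget of FGSM in that model. It also shows that a bounded step which is safe at all frequencies has mean at most half its maximum. For some attacks, CO solutions have nearly zero loss and training still leaves them.

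For **Q2**, we show that exponential steps give an unbiased, preconditioned gradient of a convex upper bound on the true robust risk. For networks with local receptive fields, this yields a guarantee on every data distribution, relative to the best network at a larger radius (Thm 5.2).

Sec. 2 reviews earlier work. Sec. 3 states the dichotomy, Sec. 4 applies it to specific attacks, and Sec. 5 gives the robust method. Proofs are in Sec. A.

**Notation:** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $\odot$ is the entrywise product, and $\operatorname{sign}(0)=0$. Labels are $y\in\{\pm1\}$. The loss at margin $m$ is $\ell(m)=\log(1+e^{-m})$, and $c(m)=-\ell'(m)=1/(1+e^m)$.

## 2 Background

### 2.1 Single-step AT and Catastrophic Overfitting

---
**Algorithm 1** Single-step AT with a random start and a random step.

1. **Inputs:** weights $\boldsymbol\theta_0$, learning rate $\gamma$, weight decay $\lambda$, number of steps $M$.
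2. **for** $n=0,\dots,M-1$ **do**
3. &emsp; Draw a fresh sample $(\boldsymbol x,y)$, a start $\boldsymbol\eta$ and a step $\boldsymbol\tau\ge0$.
4. &emsp; $\boldsymbol x'=\boldsymbol x+\boldsymbol\eta+\boldsymbol\tau\odot\operatorname{sign}\nabla_{\boldsymbol x}\ell(yf_{\boldsymbol\theta_n}(\boldsymbol x+\boldsymbol\eta))$
5. &emsp; $\boldsymbol\theta_{n+1}=(1-\gamma\lambda)\boldsymbol\theta_n-\gamma\nabla_{\boldsymbol\theta}\ell(yf_{\boldsymbol\theta_n}(\boldsymbol x'))$ &emsp; ▷ $\boldsymbol x'$ is held fixed
---

FGSM has $\boldsymbol\eta=\boldsymbol 0$ and $\boldsymbol\tau=\epsilon\boldsymbol 1$. N-FGSM (de Jorge et al., 2022) adds a uniform start. RS-FGSM (Wong et al., 2020) starts uniformly in the $\epsilon$-ball, takes a step $\alpha\epsilon$, and projects back onto the ball. We use the population version of MV's definition of CO.

**Definition 2.1** (CO). The *attack error* and the *robust accuracy* of $f$ are
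$$\mathrm{Err}(f)=\Pr[yf(\boldsymbol x')\le0],\qquad \mathrm{Rob}_\epsilon(f)=\Pr[yf(\boldsymbol x+\boldsymbol\delta)>0\ \text{ for all }\|\boldsymbol\delta\|_\infty\le\epsilon].$$
The classifier presents $\beta$-CO if both are at most $\beta$.

### 2.2 Current solutions

Remedies include random starts (Wong et al., 2020; de Jorge et al., 2022) and local linearity penalties (Andriushchenko & Flammarion, 2020; Abad Rocamora et al., 2024). The methods closest to this work vary the step length. Kim et al. (2021) test several points along the FGSM direction. Teymourian et al. (2026) observe that networks overfit to a fixed length, and draw an independent uniform step for each pixel. The evidence that these remedies prevent CO is empirical. Convergence theorems for wide networks, such as those of Gao et al. (2019), control the loss under the training attack, which is also small in CO.

### 2.3 Current explanations

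Kurakin et al. (2017) noticed that FGSM perturbations can leak the label, and He et al. (2023) connected this to CO. Tramèr et al. (2018) and MV point to degenerate minimizers of the single-step loss. Pan (2026) reports, however, that the training loss barely changes along the path to CO.

To first order in $\epsilon$, FGSM is known to be an input-gradient penalty (Simon-Gabriel et al., 2019). We give a version of this relation that is exact at every step length. We know of no earlier criterion on the step distribution that decides whether training reaches CO.

## 3 Catastrophic Overfitting as a change of sign

### 3.1 Model

We attach a wide, pooled sinusoidal branch to an arbitrary learning problem.

**(A1) Data.** The input is $\boldsymbol x=(\boldsymbol x_0,\boldsymbol z_1,\dots,\boldsymbol z_D)$, and $(\boldsymbol x_0,y)$ has any distribution. The patches $\boldsymbol z_j\in\mathbb R^p$ are i.i.d. and independent of $(\boldsymbol x_0,y)$. For a fixed filter $\boldsymbol v$, the law of $\boldsymbol v^\top\boldsymbol z_j$ is symmetric and has no atoms.

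**(A2) Classifier.** Fix distinct frequencies $\omega_1,\dots,\omega_N>0$ and amplitudes $a_k>0$. Let $\Phi_k(\zeta)=a_k\sin(\omega_k\zeta)$ and $A=\|\boldsymbol a\|$. The classifier is
$$f(\boldsymbol x)=g(\boldsymbol x_0)+\frac1D\sum_{j=1}^D\varphi_{\boldsymbol\theta}(\boldsymbol v^\top\boldsymbol z_j),\qquad\varphi_{\boldsymbol\theta}=\langle\boldsymbol\theta,\boldsymbol\Phi\rangle.\tag1$$
Here $g$ is any network. It may be retrained after each step by any rule, provided that $|g|\le B$ throughout.

**(A3) Attack.** The starts $\boldsymbol\eta_j$ and steps $\boldsymbol\tau_j$ are i.i.d. across patches, and independent of each other and of the data. The law of $\boldsymbol\eta_j$ is symmetric. The attack on $\boldsymbol x_0$ is arbitrary.

On a patch, the attack reads the gradient at $\xi=\boldsymbol v^\top(\boldsymbol z+\boldsymbol\eta)$ and then moves the filter response by the *step length* $X=\sum_i|v_i|\tau_i$. Define
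$$\Gamma(\omega)=\frac{\mathbb E\sin(\omega X)}{\omega},\qquad\boldsymbol\Gamma=\operatorname{diag}(\Gamma(\omega_k)),\qquad P(\boldsymbol\theta)=\mathbb E|\varphi'_{\boldsymbol\theta}(\xi)|.\tag2$$
Up to the factor $\|\boldsymbol v\|_1$, $P$ is the expected $\ell_1$ norm of the branch's input gradient. We write $\nabla P(\boldsymbol\theta)=\mathbb E[\operatorname{sign}(\varphi'_{\boldsymbol\theta}(\xi))\boldsymbol\Phi'(\xi)]$.

Let $f_n$ be the classifier after $n$ steps, and $g_n$ its first term. Line 5 of Alg. 1 reads
$$\boldsymbol\theta_{n+1}=(1-\gamma\lambda)\boldsymbol\theta_n+\gamma c_n\boldsymbol u_n,\qquad c_n=c(yf_n(\boldsymbol x')),\qquad\boldsymbol u_n=\frac yD\sum_j\boldsymbol\Phi(\boldsymbol v^\top\boldsymbol z'_j).\tag3$$

**Lemma 3.1** (A gradient penalty with signed rates). *Under (A1)–(A3), $P$ is a norm and $\nabla P(\boldsymbol\theta)$ is a subgradient of $P$ at $\boldsymbol\theta$. Conditionally on the past and on $(\boldsymbol x_0,y)$,*
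$$\boldsymbol u_n=-\boldsymbol\Gamma\nabla P(\boldsymbol\theta_n)+\boldsymbol e_n,\qquad\mathbb E\boldsymbol e_n=\boldsymbol0,\qquad\mathbb E\|\boldsymbol e_n\|^2\le A^2/D.$$

### 3.2 The phase transition of the dynamics

**Theorem 3.2** (The sign of $\Gamma$ decides the outcome). *Assume (A1)–(A3) and $\Gamma(\omega_k)\ne0$ for all $k$. Fix $\lambda\in[0,1]$ and $T\ge1$, and run Alg. 1 for $M=\lceil T/\gamma\rceil$ steps. Take the limit $\gamma\to0$, $D\to\infty$, at any relative speed.*

*(a) Suppose $\Gamma(\omega_k)>0$ for all $k$. For every $\boldsymbol\theta_0$ there is $t_0<\infty$, independent of $T$ and $\lambda$, such that*
$$\max_{t_0\le\gamma n\le T}\ \sup_{\boldsymbol x}|f_n(\boldsymbol x)-g_n(\boldsymbol x_0)|\to0\quad\text{in probability.}$$

*(b) Suppose $\Gamma(\omega_k)<0$ for some $k$. For Lebesgue-almost every $\boldsymbol\theta_0$ and every $\epsilon>0$ there is $C<\infty$, independent of $T$ and $\lambda$, such that*
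$$\limsup\ \frac1M\sum_{n<M}\mathbb E\big[\mathrm{Err}(f_n)+\mathrm{Rob}_\epsilon(f_n)\big]\le C\big(T^{-1/2}+\lambda^{1/2}\big).$$

*The constants depend on $g$ and on the law of $(\boldsymbol x_0,y)$ only through $B$.*

In case (a) the branch disappears in finite time, and only $g$ remains. In case (b), fix any $\beta>0$ and take $T$ large and $\lambda$ small. By Markov's inequality, a uniformly chosen iterate then presents $\beta$-CO with probability at least $1-\beta$. This holds however robust $g$ is. One negative rate suffices, whatever the amplitude of its feature.

The proof uses the quadratic form $Q(\boldsymbol\theta)=\boldsymbol\theta^\top\boldsymbol\Gamma^{-1}\boldsymbol\theta$. It decreases along each trajectory, and also along the difference of any two trajectories. If $Q$ is positive definite, every trajectory reaches zero. Otherwise, two trajectories whose difference has $Q<0$ cannot both tend to zero, so those that do start in a null set. This is a cone condition in the style of Smith (1980). A perceptron-type bound (Novikoff, 1962) then turns escape from zero into CO.

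**Corollary 3.3** (Exact critical budget). *Let $\omega_k=k$ for $k=1,\dots,N$, with $N\ge2$. Train with FGSM, or with N-FGSM at any noise level, using step $\epsilon$. Set*
$$\epsilon_c=\frac{\pi}{N\|\boldsymbol v\|_1}.$$
*Case (a) holds for $0<\epsilon<\epsilon_c$. Case (b) holds for all but finitely many $\epsilon\in(\epsilon_c,\pi/\|\boldsymbol v\|_1)$.*

*Remark* 3.4 (A shorter step breaks the classifier). The attack that bounds $\mathrm{Rob}_\epsilon$ in the proof of (b) is FGSM with a shorter step. This agrees with the observations of Kim et al. (2021) and Teymourian et al. (2026).

*Remark* 3.5 (Projection). Suppose also that the $\omega_k$ are integers and that $\boldsymbol v^\top\boldsymbol z$ is uniform modulo $2\pi$. Then Lemma 3.1 and Thm 3.2 hold for RS-FGSM, with $X=\sum_i|v_i|\min\{\alpha\epsilon,\epsilon-\eta_i\}$.

## 4 The influence of noise and of the step length

The function $\Gamma$ does not involve an unprojected start. In this model, such noise changes the constants in Thm 3.2 but never changes which case holds. That is decided by the law of the step length.

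### 4.1 Safe and unsafe step laws

**Proposition 4.1** (Sign of $\Gamma$).

*(i) If $X$ has a nonincreasing density on $(0,\infty)$, then $\Gamma\ge0$, and $\Gamma>0$ outside a discrete set.*

*(ii) If $X$ has an atom at a positive value, then $\Gamma(\omega)<0$ for some $\omega>0$. If also $X<\pi$, then $\omega$ can be chosen to be an integer.*

*(iii) If $X\le R$ and $\mathbb EX>R/2$, then $\Gamma(\omega)<0$ for some $\omega>0$.*

*(iv) If the entries of $\boldsymbol\tau$ are i.i.d. with a fixed law of mean $\mu\in(0,\infty)$ and $\boldsymbol v=\boldsymbol 1/p$, then $\Gamma(3\pi/(2\mu))<0$ for all large $p$.*

| Attack | Law of $X$ | $\Gamma(\omega)$ | Negative somewhere? |
|---|---|---|---|
| FGSM, N-FGSM | constant $R$ | $\sin(\omega R)/\omega$ | yes |
| RS-FGSM, $0<\alpha<2$ (Remark 3.5) | has an atom | see (ii) | yes |
| One uniform step per patch | uniform on $[0,R]$ | $(1-\cos\omega R)/(R\omega^2)$ | no |
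| One exponential step per patch | exponential, mean $\rho$ | $\rho/(1+\rho^2\omega^2)$ | no |

Part (iii) is a form of the classical extremal bound for compactly supported positive definite functions (Boas & Kac, 1945). Consider an attack that starts at the clean input and stays in the $\epsilon$-ball. If it is safe at every frequency, its mean step length is at most half that of FGSM. The uniform law attains this bound.

Independent uniform steps for each pixel are safe when $p=1$, by (i). By (iv), they can fail for large filters, because the filter averages the randomness away.

### 4.2 CO solutions that training leaves

MV argues that excluding CO requires excluding CO solutions from the landscape. In our model this is not necessary.

**Proposition 4.2** (Safe attacks also have CO solutions). *Assume (A1)–(A3). Let $\omega_k=k$, let $\xi$ have a density, and let $\Gamma(1)>0$. For all sufficiently large $N$ and all $\beta,\epsilon>0$, there is $\boldsymbol\theta$ such that, for all large $D$,*
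$$\mathbb E\,\ell(yf(\boldsymbol x'))\le\beta\qquad\text{and}\qquad\mathrm{Rob}_\epsilon(f)\le\beta.$$

Every classifier with $\boldsymbol\theta=\boldsymbol0$ has loss at least $\ell(B)$, so the training objective prefers these CO solutions. With exponential steps, Thm 3.2(a) shows that SGD initialized at one of them nevertheless moves to $\boldsymbol\theta=\boldsymbol0$. This can happen because Alg. 1 holds $\boldsymbol x'$ fixed when it differentiates.

## 5 A single-step method with a robustness guarantee

We now allow arbitrary data, many filters and overlapping patches. The results of this section involve no limits.

### 5.1 Local networks

Let $f_{\boldsymbol\theta}=\langle\boldsymbol\theta,\boldsymbol\Phi\rangle$ on $\mathbb R^d$. Each feature $\Phi_k$ is a finite linear combination of sinusoids $\sin(\boldsymbol\omega^\top\boldsymbol x+\psi)$ whose frequency vectors are coordinate permutations of one vector $\boldsymbol\omega_k$. This covers single neurons, as well as convolutional filters followed by average pooling.

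Two coordinates are *neighbors* if some frequency vector is nonzero at both. The network is *$q$-local* if each coordinate has fewer than $q$ neighbors other than itself. Additive models are $1$-local, and the branch in Eq. (1) is $p$-local. Any number of $k\times k$ filters on a one-channel image form a $(2k-1)^2$-local network.

Exact attacks on this class are NP-hard already for $q=4$. Indeed, minimizing $\sum_{ij\in E}\sin(\omega x_i)\sin(\omega x_j)$ over $[-\epsilon,\epsilon]^d$ with $\omega=\pi/(2\epsilon)$ solves Max-Cut, which is NP-hard on graphs of degree three (Yannakakis, 1978).

Greedily color the coordinates with $q$ colors so that neighbors have different colors. Set
$$\rho=\tfrac32q\epsilon,\qquad L_k=\prod_{i=1}^d\frac1{1+\rho^2\omega_{ki}^2},\qquad\boldsymbol L=\operatorname{diag}(L_k).$$
Let $\boldsymbol\eta$ have i.i.d. Laplace entries with density $e^{-|t|/\rho}/(2\rho)$. Then $f_{\boldsymbol{L\theta}}(\boldsymbol x)=\mathbb Ef_{\boldsymbol\theta}(\boldsymbol x+\boldsymbol\eta)$, so smoothing the network only rescales its weights. Define
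$$m_{\boldsymbol\theta}(\boldsymbol x,y)=yf_{\boldsymbol\theta}(\boldsymbol x)-\frac\rho q\|\nabla f_{\boldsymbol\theta}(\boldsymbol x)\|_1,\qquad J(\boldsymbol\theta)=\mathbb E\,\ell\big(m_{\boldsymbol\theta}(\boldsymbol x+\boldsymbol\eta,y)\big).\tag4$$

For $\boldsymbol b\in\{-1,0,1\}^d$, define a random step $\boldsymbol\Delta_{\boldsymbol b}$ as follows. Choose one of the $q$ colors uniformly. The magnitudes of the entries are i.i.d. exponential with mean $\rho$. Entry $i$ has sign $b_i$ if $i$ has the chosen color and $b_i\ne0$. All other entries have independent fair signs.

---
**Algorithm 2** Single-step AT with exponential steps.

1. Set $\boldsymbol\theta_0=\boldsymbol0$.
2. **for** $n=0,\dots,M-1$ **do**
3. &emsp; Draw a fresh $(\boldsymbol x,y)$ and $\boldsymbol\eta$, and set $\tilde{\boldsymbol x}=\boldsymbol x+\boldsymbol\eta$.
4. &emsp; $\boldsymbol x'=\tilde{\boldsymbol x}+\boldsymbol\Delta_{\boldsymbol b}$, where $\boldsymbol b=-y\operatorname{sign}\nabla f_{\boldsymbol\theta_n}(\tilde{\boldsymbol x})$
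5. &emsp; $\boldsymbol\theta_{n+1}=\boldsymbol\theta_n+\gamma\,c(m_{\boldsymbol\theta_n}(\tilde{\boldsymbol x},y))\,y\,\nabla_{\boldsymbol\theta}f_{\boldsymbol\theta_n}(\boldsymbol x')$
6. **return** $\hat f=f_{\boldsymbol L\bar{\boldsymbol\theta}}$, where $\bar{\boldsymbol\theta}=\frac1M\sum_{n<M}\boldsymbol\theta_n$
---

Like FGSM training, each iteration uses one input gradient and one weight gradient. Apart from the laws of the start and the step, there are two changes. The slope of the loss is read from the first pass, and the output is averaged and smoothed.

### 5.2 The guarantee

**Lemma 5.1** (Exponential steps linearize exactly). *For every $q$-local network and all $\boldsymbol\theta$, $\boldsymbol x$ and $\boldsymbol b$,*
$$\mathbb Ef_{\boldsymbol\theta}(\boldsymbol x+\boldsymbol\Delta_{\boldsymbol b})=f_{\boldsymbol{L\theta}}(\boldsymbol x)+\frac\rho q\,\boldsymbol b^\top\nabla f_{\boldsymbol{L\theta}}(\boldsymbol x).$$

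Local linearity penalties try to make such an expansion approximately true. Here it has no remainder, however fast the network oscillates.

Let $\mathcal R_\epsilon(f)=\mathbb E\max_{\|\boldsymbol\delta\|_\infty\le\epsilon}\ell(yf(\boldsymbol x+\boldsymbol\delta))$ be the true robust risk. It satisfies $1-\mathrm{Rob}_\epsilon(f)\le\mathcal R_\epsilon(f)/\log2$.

**Theorem 5.2** (True robustness from single steps). *Consider any distribution of $(\boldsymbol x,y)$ and any $q$-local network. Let $A=\sup_{\boldsymbol x}\|\boldsymbol L^{-1/2}\boldsymbol\Phi(\boldsymbol x)\|$.*

*(a) For every $\boldsymbol\theta$, we have $\mathcal R_\epsilon(f_{\boldsymbol{L\theta}})\le J(\boldsymbol\theta)$.*

*(b) Let $W>0$, and run Alg. 2 with $\gamma=W/(A\sqrt M)$. For every $r>0$,*
$$\mathbb E\,\mathcal R_\epsilon(\hat f)\le\inf_{\|\boldsymbol L^{1/2}\boldsymbol h\|\le W}\mathcal R_r(f_{\boldsymbol h})+\frac{AW}{\sqrt M}+2d(1+AW)\,e^{-r/(3q\epsilon)}.$$
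*For $r=3q\epsilon\log(2dM)$, the last term equals $(1+AW)/M$.*

*Remark* 5.3 (No bound on the frequencies). Given any $q$-local features $\boldsymbol\Psi$, run the algorithm on $\boldsymbol\Phi=\boldsymbol L^{1/2}\boldsymbol\Psi$, which span the same functions. Then $A=\sup\|\boldsymbol\Psi\|$, and the infimum ranges over all $\langle\boldsymbol w,\boldsymbol\Psi\rangle$ with $\|\boldsymbol w\|\le W$. Neither the width nor the frequencies appear in the bound. Rescaling the features alone would not protect FGSM, since Thm 3.2(b) holds for all amplitudes.

Comparison at a larger radius is the tolerant criterion of Ashtiani et al. (2023). Part (a) uses the Laplace likelihood-ratio bound of Lecuyer et al. (2019), and Salman et al. (2019) earlier combined attacks with smoothing. For arbitrary classifiers, $\ell_\infty$ smoothing certificates need noise of order $\epsilon\sqrt d$ (Blum et al., 2020). Here locality leaves only a logarithm of $d$ in the radius.

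One could also minimize $J$ by differentiating the input gradient. Lemma 5.1 shows that an attack step achieves this without second derivatives.

*Remark* 5.4 (The exponential law is forced). In one dimension, the identity of Lemma 5.1 with any real multiplier requires $\mathbb E\sin\omega X=\rho\omega\,\mathbb E\cos\omega X$. Suppose this holds for all $\omega$, and that $X\ge0$ has law $\nu$ and finite mean. Then the finite measures $\Pr[X>t]\,dt$ and $\rho\,\nu(dt)$ on $[0,\infty)$ have the same cosine transform. They are therefore equal, and $\Pr[X>t]=e^{-t/\rho}$.

## 6 Conclusions

In our pooled sinusoidal model, the branch causes CO when the sine transform of the step length is negative at one of its frequencies. It is erased when the transform is positive at all of them. The existence of low-loss CO solutions does not decide between these outcomes. Exponential steps make every rate positive, and for local sinusoidal networks they lead to a single-step method with a guarantee against all perturbations in the $\epsilon$-ball.

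**Limitations and future work:** Filters and frequencies are fixed throughout, and we report no experiments. Thm 3.2 is asymptotic, and it needs label-independent patches with steps drawn independently for each patch. It does not cover multi-step attacks or explain why CO is abrupt in time. It also does not capture the increase of $\epsilon_c$ that unprojected noise produces in deep networks. Thm 5.2 loses a factor of order $q\log(dM)$ in the radius, so it says little about fully connected networks. We do not know whether that factor is necessary.

## A Proofs

### A.1 Proofs for Sec. 3

*Proof of Lemma 3.1.* The variable $\xi$ is symmetric and has no atoms. For $\boldsymbol\theta\ne\boldsymbol0$, the function $\varphi'_{\boldsymbol\theta}$ is analytic and not identically zero, so $\varphi'_{\boldsymbol\theta}(\xi)\neq0$ almost surely. Hence the seminorm $P$ is a norm. We have $\langle\nabla P(\boldsymbol\theta),\boldsymbol w\rangle\le P(\boldsymbol w)$ for all $\boldsymbol w$, with equality at $\boldsymbol w=\boldsymbol\theta$. So $\nabla P(\boldsymbol\theta)$ is a subgradient.

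Fix a patch and let $b=\operatorname{sign}\varphi'_{\boldsymbol\theta}(\xi)$. The loss gradient on this patch is a positive multiple of $-y\varphi'_{\boldsymbol\theta}(\xi)\boldsymbol v$. Hence $\boldsymbol v^\top\boldsymbol z'=\xi-ybX$, and
$$y\Phi_k(\xi-ybX)=y\,\Phi_k(\xi)\cos(\omega_kbX)-b\,\Phi_k'(\xi)\,\frac{\sin\omega_kX}{\omega_k}.\tag5$$
The value $|b|$ is almost surely constant, $X$ is independent of $\xi$, and $\mathbb E\Phi_k(\xi)=0$. So the first term has mean zero, and the right side has mean $-\Gamma(\omega_k)\nabla P(\boldsymbol\theta)_k$. Finally, $\boldsymbol u_n$ averages $D$ conditionally i.i.d. vectors of norm at most $A$, which gives the variance bound. $\square$

*Proof of Remark 3.5.* Modulo $2\pi$, the variable $\xi$ is uniform and independent of $\boldsymbol\eta$. A projected step in direction $\pm$ moves the response by
$$\pm\sum_i|v_i|\min\{\alpha\epsilon,\ \epsilon\mp\operatorname{sign}(v_i)\eta_i\}.$$
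By symmetry of the $\eta_i$, the sum has the law of $X$ for either direction. So, given $y$ and $\xi$ modulo $2\pi$, the displacement has the law of $-ybX$, and the preceding proof applies. The proof of Thm 3.2 uses the training attack only through Eq. (3) and Lemma 3.1. $\square$

*Proof of Thm 3.2.* There are four steps:

i) We analyze the trajectories of the limiting flow.

ii) We show that SGD follows these trajectories after a change of clock.

iii) We deduce (a).

iv) We deduce (b).

**i) Trajectories.** Choose $p_0>0$ with $P(\boldsymbol\theta)\ge p_0\|\boldsymbol\theta\|$. Let $\Gamma_{\min}=\min_k|\Gamma(\omega_k)|$, so that $|Q(\boldsymbol\theta)|\le\|\boldsymbol\theta\|^2/\Gamma_{\min}$. Let
$$\mathcal K=\{\boldsymbol w:\langle\boldsymbol w,\boldsymbol\theta\rangle\le P(\boldsymbol\theta)\text{ for all }\boldsymbol\theta\}.$$
This set is compact and convex, and it contains every $\nabla P(\boldsymbol\theta)$.

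A *trajectory* is a curve on an interval $[0,s_*]$ or $[0,\infty)$ such that, for all $s'<s$,
$$\boldsymbol\theta(s)-\boldsymbol\theta(s')\in-(s-s')\boldsymbol\Gamma\mathcal K,\qquad Q(\boldsymbol\theta(s))=Q(\boldsymbol\theta(0))-2\int_0^sP(\boldsymbol\theta(t))\,dt.\tag6$$
Trajectories share a Lipschitz constant, and both conditions survive locally uniform limits.

By the first condition, $\dot{\boldsymbol\theta}=-\boldsymbol\Gamma\boldsymbol w$ almost everywhere, with $\boldsymbol w\in\mathcal K$. Differentiating the second gives $\langle\boldsymbol w,\boldsymbol\theta\rangle=P(\boldsymbol\theta)$. For two trajectories we therefore have, almost everywhere,
$$\frac{d}{ds}Q(\boldsymbol\theta^1-\boldsymbol\theta^2)=-2\big[P(\boldsymbol\theta^1)-\langle\boldsymbol w^2,\boldsymbol\theta^1\rangle+P(\boldsymbol\theta^2)-\langle\boldsymbol w^1,\boldsymbol\theta^2\rangle\big]\le0.\tag7$$

*All rates positive.* Put $r=\sqrt{Q(\boldsymbol\theta)}$. While $r>0$, we have $\dot r=-P(\boldsymbol\theta)/r\le-p_0\sqrt{\Gamma_{\min}}$. Once $r$ reaches zero it stays there. Since $\sqrt Q$ is a norm, there are constants $C_0$ and $\bar s$ such that every trajectory from $\boldsymbol\theta_0$ satisfies
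$$\|\boldsymbol\theta(s)\|\le C_0\max\{\bar s-s,0\}.\tag8$$

*Some rate negative.* Say $\Gamma(\omega_k)<0$. Let $E$ be the set of initial points of trajectories on $[0,\infty)$ along which $Q\ge0$ forever. Along such a trajectory, $\int_0^\infty P(\boldsymbol\theta)<\infty$ by Eq. (6). The trajectory is Lipschitz, so it tends to zero.

Applying Eq. (7) to two such trajectories gives $Q(\boldsymbol\theta-\boldsymbol\theta')\ge0$ for all $\boldsymbol\theta,\boldsymbol\theta'\in E$. The same holds on the closure $\bar E$. Since $Q$ is negative at nonzero points of the $k$-th axis, $\bar E$ meets each line parallel to that axis at most once. By Fubini's theorem, $\bar E$ is a null set.

Fix $\boldsymbol\theta_0\notin E$. There is $\bar s$ such that every trajectory from $\boldsymbol\theta_0$ on $[0,\bar s]$ ends with $Q<0$. Otherwise, as $Q$ is nonincreasing, there would be arbitrarily long trajectories from $\boldsymbol\theta_0$ with $Q\ge0$ throughout. The Arzelà–Ascoli theorem would then give $\boldsymbol\theta_0\in E$.

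For $s\ge\bar s$, put $r=\sqrt{-Q(\boldsymbol\theta)}>0$. Then $\|\boldsymbol\theta\|\ge\sqrt{\Gamma_{\min}}\,r$ and $\dot r=P(\boldsymbol\theta)/r\ge p_0\sqrt{\Gamma_{\min}}$. With $\kappa=p_0\Gamma_{\min}$, every trajectory from $\boldsymbol\theta_0$ therefore satisfies
$$\|\boldsymbol\theta(s)\|\ge\kappa(s-\bar s).\tag9$$

**ii) Change of clock.** Assume $\gamma\le1/2$, and set
$$\Lambda_n=(1-\gamma\lambda)^{-n},\qquad\tilde{\boldsymbol\theta}_n=\Lambda_n\boldsymbol\theta_n,\qquad h_n=\gamma c_n\Lambda_{n+1},\qquad s_n=\sum_{i<n}h_i.$$
For $n\le M$ we have $1\le\Lambda_n\le e^{2(T+1)}$. The map $\nabla P$ is invariant under positive scaling, so Eq. (3) becomes
$$\tilde{\boldsymbol\theta}_{n+1}=\tilde{\boldsymbol\theta}_n+h_n\boldsymbol u_n,\qquad\boldsymbol u_n=-\boldsymbol\Gamma\nabla P(\tilde{\boldsymbol\theta}_n)+\boldsymbol e_n,\qquad\|\boldsymbol u_n\|\le A.\tag{10}$$

Consider any deterministic sequence of runs from $\boldsymbol\theta_0$ with $\gamma\to0$ and $\gamma\sum_{n<M}\|\boldsymbol e_n\|\to0$. Interpolate the points $(s_n,\tilde{\boldsymbol\theta}_n)$ linearly, and extend each curve as a constant after $s_M$. The curves are $A$-Lipschitz and the $s_M$ are bounded. Along a subsequence, $s_M\to s_*$ and the curves converge uniformly.

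The limit satisfies the first condition of Eq. (6) on $[0,s_*]$, because $\mathcal K$ is closed and convex and $\sum h_n\|\boldsymbol e_n\|\to0$. It satisfies the second, because $\max_nh_n\to0$ and
$$Q(\tilde{\boldsymbol\theta}_{n+1})-Q(\tilde{\boldsymbol\theta}_n)=-2h_nP(\tilde{\boldsymbol\theta}_n)+O\big(h_n\|\boldsymbol e_n\|+h_n^2\big).$$
So every subsequential limit is a trajectory. Consequently, for each $\delta>0$, the applicable bound (8) or (9) holds up to $\delta$ at all the points $(s_n,\tilde{\boldsymbol\theta}_n)$ once $\gamma$ and $\gamma\sum\|\boldsymbol e_n\|$ are small enough.

By Lemma 3.1, $\mathbb E\,\gamma\sum_{n<M}\|\boldsymbol e_n\|\le(T+1)A/\sqrt D\to0$. The bound therefore holds for SGD with an error that tends to zero in probability, uniformly in $n\le M$.

**iii) Part (a).** With probability tending to one, $\|\boldsymbol\theta_n\|\le\|\tilde{\boldsymbol\theta}_n\|\le C_0\bar s+1$ for all $n\le M$. Then
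$$c_n\ge c_*:=c\big(B+A(C_0\bar s+1)\big)>0,\qquad\text{so}\qquad s_n\ge c_*\gamma n.$$
Take $t_0=\bar s/c_*$. By Eq. (8) and step ii), $\|\boldsymbol\theta_n\|\to0$ in probability, uniformly over $t_0\le\gamma n\le T$. Since $|f_n-g_n|\le A\|\boldsymbol\theta_n\|$, part (a) follows.

**iv) Part (b).** Let $H=\min\{T,1/\lambda\}\ge1$. Below, $C$ denotes constants independent of $T$, $\lambda$, $\gamma$ and $D$.

We first bound the weights. Let $m_n=yf_n(\boldsymbol x')$. Since $m\,c(m)\le1$ for all $m$,
$$c_n\langle\boldsymbol\theta_n,\boldsymbol u_n\rangle\le c(m_n)(m_n+B)\le1+B.$$
Expanding Eq. (3) gives $\|\boldsymbol\theta_{n+1}\|^2\le(1-\gamma\lambda)\|\boldsymbol\theta_n\|^2+\gamma(2+2B+A^2)$. Hence $\|\boldsymbol\theta_n\|\le C\sqrt H$ for all $n\le M$.

By Eq. (9) and step ii), with probability tending to one, $s_n\le\bar s+(\|\tilde{\boldsymbol\theta}_n\|+1)/\kappa$ for all $n\le M$. Dividing by $\Lambda_n\ge1$ gives
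$$\sum_{i<n}\gamma c_i(1-\gamma\lambda)^{n-1-i}\le C\sqrt H.$$
Let $I=\lceil H/\gamma\rceil\le M$. We have $(1-\gamma\lambda)^{I-1}\ge e^{-2\lambda H}\ge e^{-2}$. So $\sum\gamma c_i\le C\sqrt H$ over any $I$ consecutive indices. At most $2M/I$ such windows cover $\{0,\dots,M-1\}$, and $c_i\le1$ always. Therefore
$$\limsup\ \frac1M\sum_{n<M}\mathbb Ec_n\le\frac C{\sqrt H}\le C\big(T^{-1/2}+\lambda^{1/2}\big).\tag{11}$$

Since $c(m)\ge1/2$ for $m\le0$, we have $\mathbb E\,\mathrm{Err}(f_n)\le2\,\mathbb Ec_n$.

To bound the robust accuracy, attack only the patches, using FGSM with step $\epsilon'\le\epsilon$. Let $X'=\epsilon'\|\boldsymbol v\|_1$. This attack has rate matrix $X'\boldsymbol I+O(X'^3)$, and its penalty is the norm $P_0(\boldsymbol\theta)=\mathbb E|\varphi'_{\boldsymbol\theta}(\boldsymbol v^\top\boldsymbol z)|$. By Lemma 3.1, the branch's contribution to the margin has variance at most $A^2\|\boldsymbol\theta\|^2/D$ and mean
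$$-X'P_0(\boldsymbol\theta)+O(X'^3)\|\boldsymbol\theta\|.$$
Fix $\epsilon'$ small enough that this mean is at most $-w_0\|\boldsymbol\theta\|$ for all $\boldsymbol\theta$, for some $w_0>0$. Chebyshev's inequality gives
$$\mathrm{Rob}_\epsilon(f)\le\frac{4A^2}{w_0^2D}\qquad\text{whenever }\|\boldsymbol\theta\|\ge R_1:=\frac{2(B+1)}{w_0}.\tag{12}$$
If instead $\|\boldsymbol\theta_n\|<R_1$, then $c_n\ge c(B+AR_1)$. In both cases,
$$\mathrm{Rob}_\epsilon(f_n)\le\frac{4A^2}{w_0^2D}+\frac{c_n}{c(B+AR_1)}.$$
Together with Eq. (11), this proves (b). $\square$

*Proof of Corollary 3.3.* Here $X=\epsilon\|\boldsymbol v\|_1$ and $\Gamma(k)=\sin(kX)/k$. If $X<\pi/N$, all rates are positive. If $\pi/N<X<\pi$, the least $k$ with $kX>\pi$ satisfies $k\le N$ and $kX<2\pi$, so its rate is negative. Only finitely many such $X$ make a rate zero. $\square$

### A.2 Proofs for Sec. 4

*Proof of Proposition 4.1.* Let $S(\omega)=\mathbb E\sin\omega X$, which has the sign of $\Gamma(\omega)$.

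(i) A nonincreasing density is a mixture of uniform densities on intervals $[0,Y]$ with $Y>0$. Hence
$$S(\omega)=\mathbb E\,\frac{1-\cos\omega Y}{\omega Y}\ge0.$$
Equality requires $\omega Y\in2\pi\mathbb Z$ almost surely. The $\omega$ with this property form a proper closed subgroup of $\mathbb R$, which is discrete.

(ii) Let $t>0$ be an atom. Average over $\omega\in[0,\Omega]$ and let $\Omega\to\infty$. By dominated convergence, the average of $S(\omega)$ tends to $0$, and that of $S(\omega)\sin\omega t$ tends to $\Pr[X=t]/2>0$. This is impossible if $S\ge0$. When $X<\pi$, averages over the positive integers have the same two limits.

(iii) Choose $R'$ with $R<R'<2\,\mathbb EX$. The series $\sum_{k\ge1}\sin(2\pi kx/R')/(\pi k)$ has uniformly bounded partial sums. Its sum is $1/2-x/R'$ for $0<x<R'$, and $0$ at $x=0$. Taking expectations,
$$\sum_{k\ge1}\frac{S(2\pi k/R')}{\pi k}\le\frac12-\frac{\mathbb EX}{R'}<0.$$
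So some term is negative.

(iv) By the law of large numbers, $X\to\mu$ in probability as $p\to\infty$. Hence $S(3\pi/(2\mu))\to-1$. $\square$

*Proof of Proposition 4.2.* By Eq. (5), the mean contribution of the branch to the attacked margin is
$$\mu(\varphi)=-\mathbb E\Big[\operatorname{sign}(\varphi'(\xi))\,\frac{\varphi(\xi+X)-\varphi(\xi-X)}2\Big].$$
We construct a sine polynomial with $\mu(\varphi)>0$. As in MV's constructions, its slope points the wrong way on most of the line.

The function $\cos t+\cos2t=2\cos(3t/2)\cos(t/2)$ is negative on two thirds of the circle. Fix $K$ so large that $\chi(t)=1+K(\cos t+\cos2t)$ is negative on more than half of it. For an integer $j\ge2$, let
$$\varphi_j(\zeta)=\sin\zeta+\frac Kj\cos\zeta\,\Big(\sin j\zeta+\frac12\sin2j\zeta\Big).$$
This is a sine polynomial of degree $2j+1$. Uniformly in $\zeta$,
$$\varphi_j(\zeta)=\sin\zeta+O(1/j),\qquad\varphi_j'(\zeta)=\chi(j\zeta)\cos\zeta+O(1/j).$$
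Since $\xi$ has a density, the Riemann–Lebesgue lemma shows that $(\xi,\,j\xi\bmod2\pi)$ converges in law to $(\xi,U)$, with $U$ uniform and independent of $\xi$. Moreover, $\chi(U)\cos\xi\ne0$ almost surely. Hence
$$\mu(\varphi_j)\to-\Gamma(1)\;\mathbb E|\cos\xi|\;\mathbb E\operatorname{sign}\chi(U)>0.$$

Fix $j$ with $\mu=\mu(\varphi_j)>0$. For $N\ge2j+1$, write $\varphi_j=\varphi_{\boldsymbol\theta^\circ}$. Since $\ell$ is decreasing and $1$-Lipschitz, Lemma 3.1 bounds the attacked loss at $t\boldsymbol\theta^\circ$, for $t>0$, by
$$\ell(t\mu-B)+tA\|\boldsymbol\theta^\circ\|/\sqrt D.$$
Choose $t$ large and then $D$ large. Eq. (12), whose proof does not involve the training attack, bounds the robust accuracy. $\square$

### A.3 Proofs for Sec. 5

*Proof of Lemma 5.1.* If $\tau$ is exponential with mean $\rho$ and $b=\pm1$, then
$$\mathbb Ee^{\mathrm i\omega b\tau}=\frac1{1-\mathrm i\rho\omega b}=\frac{1+\mathrm i\rho\omega b}{1+\rho^2\omega^2}.$$
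A fair sign gives the last expression with $b=0$.

Let $\boldsymbol\omega$ be a frequency vector of $\Phi_k$, and let $V$ be the chosen color class. At most one $i\in V$ has $\omega_i\ne0$. Therefore
$$\mathbb E\big[e^{\mathrm i\boldsymbol\omega^\top\boldsymbol\Delta_{\boldsymbol b}}\mid V\big]=L_k\prod_{i\in V}(1+\mathrm i\rho\omega_ib_i)=L_k\Big(1+\mathrm i\rho\sum_{i\in V}\omega_ib_i\Big).$$
Averaging over the $q$ colors gives $L_k(1+\mathrm i(\rho/q)\boldsymbol\omega^\top\boldsymbol b)$. Multiply by $e^{\mathrm i(\boldsymbol\omega^\top\boldsymbol x+\psi)}$, take imaginary parts, and sum over the sinusoids of $\Phi_k$. This yields
$$\mathbb E\,\Phi_k(\boldsymbol x+\boldsymbol\Delta_{\boldsymbol b})=L_k\Big(\Phi_k(\boldsymbol x)+\frac\rho q\,\boldsymbol b^\top\nabla\Phi_k(\boldsymbol x)\Big).\tag{13}$$
The lemma follows by linearity in $\boldsymbol\theta$. $\square$

*Proof of Thm 5.2.* There are three steps:

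i) $J$ bounds the true robust risk.

ii) Alg. 2 minimizes $J$.

iii) $J$ is small at the smoothed version of any robust network.

**i) Certificate.** The derivative $\partial_if_{\boldsymbol\theta}$ depends only on coordinate $i$ and its neighbors, so on at most $q$ coordinates. Shifting each of them by at most $t\epsilon$ changes their joint Laplace density by a factor of at most $e^{qt\epsilon/\rho}$. For $\|\boldsymbol\delta\|_\infty\le\epsilon$, it follows that
$$|f_{\boldsymbol{L\theta}}(\boldsymbol x+\boldsymbol\delta)-f_{\boldsymbol{L\theta}}(\boldsymbol x)|\le\epsilon\int_0^1\sum_i\mathbb E_{\boldsymbol\eta}|\partial_if_{\boldsymbol\theta}(\boldsymbol x+t\boldsymbol\delta+\boldsymbol\eta)|\,dt\le\frac\rho q\big(e^{q\epsilon/\rho}-1\big)\,\mathbb E_{\boldsymbol\eta}\|\nabla f_{\boldsymbol\theta}(\boldsymbol x+\boldsymbol\eta)\|_1.$$
Since $e^{q\epsilon/\rho}=e^{2/3}<2$, we obtain
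$$yf_{\boldsymbol{L\theta}}(\boldsymbol x+\boldsymbol\delta)\ge\mathbb E_{\boldsymbol\eta}\,m_{\boldsymbol\theta}(\boldsymbol x+\boldsymbol\eta,y).$$
The loss is decreasing and convex, so Jensen's inequality proves (a).

**ii) Optimization.** The margin $m_{\boldsymbol\theta}$ is concave in $\boldsymbol\theta$, so $J$ is convex. With $\boldsymbol b$ as in Alg. 2, the vector with entries
$$y\Big(\Phi_k(\tilde{\boldsymbol x})+\frac\rho q\,\boldsymbol b^\top\nabla\Phi_k(\tilde{\boldsymbol x})\Big)$$
is a supergradient of $\boldsymbol\theta\mapsto m_{\boldsymbol\theta}(\tilde{\boldsymbol x},y)$ at $\boldsymbol\theta_n$. The factor $c(m_{\boldsymbol\theta_n}(\tilde{\boldsymbol x},y))$ does not depend on the random step. By Eq. (13),
$$\mathbb E[\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\mid\boldsymbol\theta_n]=-\gamma\boldsymbol L\boldsymbol d_n$$
for a subgradient $\boldsymbol d_n$ of $J$ at $\boldsymbol\theta_n$. Also, $\|\boldsymbol L^{-1/2}(\boldsymbol\theta_{n+1}-\boldsymbol\theta_n)\|\le\gamma A$.

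Fix $\boldsymbol h$ with $\|\boldsymbol L^{1/2}\boldsymbol h\|\le W$, and let $Z_n=\mathbb E\|\boldsymbol L^{-1/2}(\boldsymbol\theta_n-\boldsymbol{Lh})\|^2$. Then $Z_0\le W^2$, and
$$Z_{n+1}\le Z_n-2\gamma\,\mathbb E\langle\boldsymbol d_n,\boldsymbol\theta_n-\boldsymbol{Lh}\rangle+\gamma^2A^2\le Z_n-2\gamma\,\mathbb E[J(\boldsymbol\theta_n)-J(\boldsymbol{Lh})]+\gamma^2A^2.$$
Summing over $n$ and using convexity,
$$\mathbb EJ(\bar{\boldsymbol\theta})\le J(\boldsymbol{Lh})+\frac{W^2}{2\gamma M}+\frac{\gamma A^2}2=J(\boldsymbol{Lh})+\frac{AW}{\sqrt M}.\tag{14}$$

**iii) Comparison.** Apply Lemma 5.1 to $\boldsymbol h$, with $\boldsymbol b=-y\operatorname{sign}\nabla f_{\boldsymbol{Lh}}(\tilde{\boldsymbol x})$. This gives
$$m_{\boldsymbol{Lh}}(\tilde{\boldsymbol x},y)=\mathbb E[yf_{\boldsymbol h}(\tilde{\boldsymbol x}+\boldsymbol\Delta_{\boldsymbol b})\mid\tilde{\boldsymbol x},y].$$
By Jensen's inequality, $J(\boldsymbol{Lh})\le\mathbb E\,\ell(yf_{\boldsymbol h}(\boldsymbol x+\boldsymbol\eta+\boldsymbol\Delta_{\boldsymbol b}))$.

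Each of the $2d$ entries of $\boldsymbol\eta$ and $\boldsymbol\Delta_{\boldsymbol b}$ has exponential magnitude with mean $\rho$. So $\|\boldsymbol\eta+\boldsymbol\Delta_{\boldsymbol b}\|_\infty\le r$, except with probability at most $2d\,e^{-r/(2\rho)}$. The loss never exceeds $1+AW$, because $|f_{\boldsymbol h}|\le AW$. Since $2\rho=3q\epsilon$,
$$J(\boldsymbol{Lh})\le\mathcal R_r(f_{\boldsymbol h})+2d(1+AW)\,e^{-r/(3q\epsilon)}.$$
Combining this with (a) and Eq. (14) proves (b). $\square$
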